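# How Much Memory Traffic Can Adaptive Softmax Save? A Square-Root Law for Block Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling finds the largest entry of a softmax after reading about $H$ entries of the $n\times d$ weight matrix, where $H$ is the sum of the inverse squared logit gaps. Hardware, however, reads blocks. Baharav et al. (NeurIPS 2024) proposed tiling the matrix, possibly in two copies, to turn their sample savings into similar bandwidth savings. We show that in the worst case this goal can be missed by a polynomial factor. For a sign matrix stored in $M$ blocks of $B$ bits, identifying the top entry takes $\Omega(\Phi)$ block reads, where $\Phi=\sqrt{nH/(B\log M)}$, rather than $H/B$. This assumes that $2n\le H\le nB/\log M$, that $\Phi$ exceeds a constant, and that a full scan costs at least a constant times $\Phi\log n$. The bound holds for every data-independent layout. When $n^3\log M\le HB$, it holds for arbitrary data structures in the cell-probe model. A tiled form of sequential halving matches it up to a constant factor when $M\ge(2nd)^2$ and $\Phi\ge(1+H/B)\log n$. We prove an analogous cell-probe bound for the partition function in an explicit range of temperatures and accuracies.

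## 1 Introduction

The last layer of a classifier or language model applies the softmax function to a matrix-vector product. The `AdaptiveSoftmax` algorithm of Baharav et al. [1] treats the rows of the matrix as bandit arms. It finds the largest output and estimates its probability from sampled entries, with reported savings of up to about 30 times.

These savings count individual entries. Appendix C.5 of [1] names memory traffic as the eventual target and suggests that it could fall by a similar factor. It proposes keeping tall tiles for the early stages, when many arms need a few samples, and wide tiles for the late stages, when a few arms need many.

We determine how far this program can go. Suppose that one block holds one row and sampling saves a factor $G$. In the range of Corollary 2, no layout of $M$ blocks can guarantee a saving in block reads beyond $O(\sqrt{G\log M})$. When the number of rows is moderate, no other preprocessing can do so either.

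**Key Observations:** The difficulty lies between the early and late stages. Suppose that a cheap first pass leaves $k$ scattered rows, each needing $t$ samples, with $kt\approx H$. Fetching them separately takes $k$ reads. Scanning $t$ columns of the whole matrix takes $nt/B$ reads. These costs meet at $\sqrt{nH/B}$. Extra copies help only slowly, because an address carries just $\log M$ bits of information about which rows survived.

**Outline:** Section 2 covers earlier work and Section 3 defines the model. Section 4 gives the algorithm and the lower bounds, and Section 5 discusses their limits. The appendices contain all proofs.

## 2 Related Work

Best-arm identification has well-known sample lower bounds [2], and our algorithm uses the sequential halving rule of Karnin, Koren and Somekh [3]. Sample bounds charge for each observation separately, so they cannot detect a cost above $H/B$ blocks.

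Layouts for adaptive pruning have been studied empirically. ADSampling [4] stores the leading coordinates of all vectors apart from the rest. PDX [5] uses a vertical layout with exponentially growing steps. Our one-copy layout is in the same spirit. Tradeoffs between redundancy and block reads are the subject of indexability theory [6], which Goswami, Jacob and Pagh [7] applied to reporting nearest neighbors. There the cost comes from retrieving stored items. Our output is a single index or number.

Our cell-probe bounds use asymmetric communication [8]. Letting the query select one row from each group follows lopsided set disjointness [9, 10]. That problem forces the memory to send about $n$ bits, and the gap-Hamming problem [11] forces about $t$ bits for one inner product. We need the product $nt$, with one query vector shared by all rows.

Lemma 3 is a relative-entropy form of the correlation inequality of Chakrabarti and Regev [11], for which we give a direct coupling proof. The role of centering in it parallels [12]. Lemma 4 follows the approach of Vidick [13] and Sherstov [14]. The closest results on inner products concern correlation estimation [15], adaptive reading of one encoded vector [16], and exact Boolean matrix-vector products [17]. We know of no earlier bound that determines the block cost of this problem in terms of its gaps.

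## 3 Problem Formulation

Let $A\in\{\pm1\}^{n\times d}$ and $x\in[-1,1]^d$. Define
$$\mu=Ax/d,\qquad Z_\beta=\sum_i e^{\beta\mu_i}.$$
Dividing by $d$ only rescales $\beta$, and makes the variance proxy in [1] a constant. We call $(A,x)$ an *$H$-instance* if $\mu$ has a unique maximizer $i^*$ and
$$\sum_{i\ne i^*}\Delta_i^{-2}\le H,\qquad \Delta_i=\mu_{i^*}-\mu_i .$$
For constant accuracy and confidence, and $\beta^2\le H/n$, Theorem 1 of [1] solves such instances with $O(H\log(n\log d))$ samples.

A *scheme* preprocesses $A$ into $M\ge3$ blocks of $B$ bits each. Its query algorithm receives $x$ and adaptively reads at most $T$ blocks. The two phases share a random seed, and computation is free. This is the cell-probe model, which covers quantization, rotation, clustering and hashing.

A *layout* is a scheme in which each block lists at most $B$ entries of $A$, at positions determined by the seed alone. Tilings in any number of copies are layouts.

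A scheme *solves* the $H$-instances if it returns $i^*$ with probability at least $2/3$ on each of them. It may depend on $H$.

**Notation:** Logarithms are natural, and $c,C,C_0$ are positive absolute constants. We write
$$L=\log M,\qquad \Phi=\sqrt{\frac{nH}{BL}},\qquad t=\sqrt{\frac{HB}{nL}},$$
so that $H/t=\Phi L$ and $nt=\Phi B$. For a distribution $P$ on a finite set, $\mathrm{KL}(P)$ is its relative entropy from the uniform distribution.

## 4 `StripHalving` Algorithm and Lower Bounds

Algorithm 1 gives each stage of sequential halving its own strip of columns.

---

**Algorithm 1** `StripHalving`

1. **Preprocessing:** Permute the columns uniformly at random. Set $d_{-1}=0$ and $d_j=\min\{d,\lceil 96\cdot2^jH/n\rceil\}$.
2. Strip $j$ consists of columns $d_{j-1}+1,\dots,d_j$. Write each strip row after row and cut it into blocks.
3. **Query:** Permute $x$ in the same way and set $S_0=[n]$.
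4. For $j=0,\dots,\lceil\log_2n\rceil-1$, read strip $j$ on the rows in $S_j$. Let $S_{j+1}$ be the $\lceil n/2^{j+1}\rceil$ of these rows with the largest $\sum_{\ell\le d_j}A_{i\ell}x_\ell$.
5. **Return** the remaining row.

---

**Theorem 1.** *For $H\ge n\ge2$, Algorithm 1 solves the $H$-instances. It stores each entry at most once and has*
$$T\le C\sqrt{nH/B}+C(1+H/B)\log n .$$
*If $M\ge(2nd)^2$ and $B\ge L$, it can be run on a layout of at most $M$ blocks with*
$$T\le C\Phi+C(1+H/B)\log n .$$

Our main result is that the term $\Phi$ is necessary in the following range.

**Assumption 1.** *We have $2n\le H\le nB/L$ and $\Phi\ge C_0$. The dimension $d$ is even and satisfies $d\ge C_0\,t\log n$.*

The condition $H\le nB/L$ is equivalent to $\Phi\ge H/B$. The last inequality says that a full scan, which takes $nd/B$ reads, costs at least $C_0\Phi\log n$.

**Theorem 2.** *Under Assumption 1:*

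1. *every layout that solves the $H$-instances has $T\ge c\Phi$;*
2. *if $n^3L\le HB$, every scheme that solves the $H$-instances has $T\ge c\Phi$.*

The other half of `AdaptiveSoftmax` meets the same obstacle, with $\beta^2/\varepsilon^2$ in the role of $H$.

**Theorem 3.** *Let $\beta>0$, $\varepsilon\in(0,1/2)$ and $\Psi=\frac{\beta}{\varepsilon}\sqrt{n/(BL)}$. Suppose that $d$ is even and*
$$\Psi\ge C_0,\qquad \Psi L\le\min\Big\{n,\ \varepsilon^{-2},\ \frac{\beta^2}{\log^2(n/\varepsilon)}\Big\},\qquad d\ge C_0\Big(n+\frac{\Psi B}{n}\Big).$$
*Every scheme that estimates $Z_\beta$ within a factor $1\pm\varepsilon$, with probability at least $2/3$ on every input, has $T\ge c\Psi$.*

We sketch the cell-probe arguments here. Half of the query raises the logits of a random set of about $\Phi L$ rows. With too few reads, the addresses cannot tell the memory much about this set. The returned blocks then say little about a typical selected row, since there are $n$ candidates to describe. For Theorem 2, we plant a weak correlation in one selected row and show that it goes unnoticed. For Theorem 3, we show that the sum of the selected logits keeps a constant fraction of its variance.

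### 4.1 Interpreting the Bounds

Theorems 1 and 2 determine the complexity, including its dependence on storage.

**Corollary 1.** *Suppose that Assumption 1 holds, $M\ge(2nd)^2$, and $\Phi\ge(1+H/B)\log n$. The least number of reads among layouts that solve the $H$-instances is*
$$\Theta\!\left(\sqrt{\frac{nH}{B\log M}}\right).$$
*If also $n^3L\le HB$, the same is true among all schemes.*

In this range one copy of the matrix is within a factor $O(\sqrt{\log M})$ of the best use of $M$ blocks. Substituting $B=d$ in Theorem 2 gives the square-root law from the introduction.

**Corollary 2.** *Let $B=d$ be even and let $G=nd/H$. Suppose that $L\le G\le d/2$ and $C_0\log n\le\sqrt{GL}\le n/C_0$. Every layout that solves the $H$-instances needs $cn/\sqrt{GL}$ reads, whereas a full scan takes $n$. If $n\sqrt{GL}\le d$, the bound holds for every scheme.*

Table 1 gives two settings in which the loss is polynomial for all schemes.

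| Task | Parameters | Full scan | Sample bound of [1], divided by $B$ | Optimal reads |
|---|---|---|---|---|
| Top entry | $H=d=n^2,\ B=n^{3/2}$ | $n^{3/2}$ | $n^{1/2}$ | $n^{3/4}$ |
| Partition function | $\beta^2=\varepsilon^{-1}=n,\ d=n^3,\ B=n^{5/2}$ | $n^{3/2}$ | $n^{1/2}$ | $n^{3/4}$ |

*Table 1: Block reads for $M=n^{10}$, up to logarithmic factors. The upper bound in the second row is from Section 4.2.*

### 4.2 Extensions

**Tightness for the partition function:** Suppose that $\varepsilon\le1/n$ and $M\ge3nd$. Then Theorem 3 is tight up to logarithmic factors. Indeed, Proposition 1 of [1] uses $N=O(\beta^2\varepsilon^{-2}\log n)$ samples in this range. Appendix B.1 shows how to serve them with $O(\sqrt{nN/B}+N/B+\log d)$ reads, and $\Psi L\le n$ gives $N/B=O(\Psi\log n)$.

**Real entries:** Theorem 1 holds with the same proof for entries in $[-1,1]$, if a block holds $B$ entries. The lower bounds apply to any class of matrices that contains the sign matrices. For general schemes, $B$ must be counted in bits.

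## 5 Discussion, Limitations, and Future Work

In the range of Corollary 1, the cost of finding the top softmax entry is the geometric mean of two quantities. One is $H/B$, the cost if samples could be packed perfectly. The other is $n/\log M$, the cost if each read could serve only $\log M$ rows.

**Limitations:** The bounds are worst-case and concern one query at a time. They do not exclude larger gains on particular trained models, or from batching queries. We report no experiments.

For arbitrary schemes, Theorem 2 requires $n^3L\le HB$, or equivalently $n\le t$. With more rows, as is typical of large vocabularies, we prove the bound $\Omega(\Phi)$ only for layouts. Our communication argument must stop once the addresses are long enough to describe the query. Whether data-dependent preprocessing of polynomial size can beat $\Phi$ polynomially for large $n$ is left open.

## A Preliminaries

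### A.1 Selecting rows with a bounded query

The following is a standard form of Kashin's representation; see [18].

**Lemma 1.** *If $D\ge256n$, there is a matrix $K\in\{\pm1\}^{n\times D}$ such that every $v$ with $\|v\|_2\le1/4$ equals $Kz/D$ for some $z\in[-1,1]^D$.*

*Proof.* Choose $K$ uniformly. For a unit vector $w$ and a column $\xi$, the variable $\langle\xi,w\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle\xi,w\rangle|\ge1/\sqrt3$. By symmetrization and the contraction principle,
$$\mathbb E\sup_{\|w\|_2=1}\Big|\|K^\top w\|_1/D-\mathbb E|\langle\xi,w\rangle|\Big|\le4\sqrt{n/D}\le1/4 .$$
So some $K$ has $\|K^\top w\|_1/D\ge1/4$ for all unit $w$. The left side is the support function of the convex set $\{Kz/D:z\in[-1,1]^D\}$, which therefore contains the ball of radius $1/4$. ∎

### A.2 Rectangles

Fix the seed of a scheme. Let the query be a function of $q$ and the matrix a function of $b$, where $q,b$ are independent and uniform on finite sets. We may assume that exactly $T$ blocks are read.

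Let the query algorithm finish by announcing one of $r$ labels. The *transcript* consists of the addresses, the block contents and the label. The pairs $(q,b)$ with a given transcript form a rectangle $R=X\times Y$. Set
$$a=-\log\mathbb P(q\in X),\qquad a'=-\log\mathbb P(b\in Y).$$

**Lemma 2.** *For the rectangle containing $(q,b)$, we have $\mathbb Ea\le TL+\log r$ and $\mathbb Ea'\le TB$.*

*Proof.* For fixed $b$, the transcripts partition the values of $q$ into at most $rM^T$ sets $X$. The entropy of this partition is $\mathbb E[a\mid b]$. For fixed $q$, the transcripts partition the values of $b$ into at most $2^{TB}$ sets $Y$, and the same argument applies. ∎

### A.3 Convex concentration

We use the following form of Talagrand's inequality [19, 20]. Let $f$ be a convex, $\rho$-Lipschitz function of independent random vectors, each lying in a Euclidean unit ball. Then
$$\mathbb E e^{u(f-\mathbb Ef)}\le e^{Cu^2\rho^2}\quad\text{for all real }u. \tag{1}$$
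Any $f$ satisfying (1) has variance at most $C\rho^2$. By Jensen's inequality, conditioning on an event $X$ of probability $e^{-a}$ moves its mean by at most $C\rho\sqrt a$. Hence
$$\mathbb E[f\mid X]\ge\sqrt{\mathbb Ef^2}-C\rho\sqrt{1+a}. \tag{2}$$

## B Proofs

### B.1 Upper bounds

*Proof of Theorem 1.* Write $k_j=|S_j|=\lceil n/2^j\rceil$ and $\tau_j=96\cdot2^jH/n$.

**Correctness.** By Hoeffding's inequality for sampling without replacement, row $i\ne i^*$ scores at least as high as $i^*$ on the first $d_j$ columns with probability at most $e^{-\tau_j\Delta_i^2/8}$. If $d_j=d$, this probability is zero.

Eliminating $i^*$ at stage $j$ requires at least $n/2^{j+1}$ such rows. By Markov's inequality, the total error probability is at most
$$\sum_j\frac{2^{j+1}}n\sum_{i\ne i^*}e^{-\tau_j\Delta_i^2/8}=\frac1{48H}\sum_{i\ne i^*}\sum_j\tau_je^{-\tau_j\Delta_i^2/8}\le\frac1{48H}\sum_{i\ne i^*}\frac{16}{\Delta_i^2}\le\frac13 .$$
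The first inequality uses $\tau_je^{-u\tau_j}\le2\int_{\tau_j/2}^{\tau_j}e^{-u\tau}d\tau$ for $u>0$.

**One copy.** Strip $j$ has width $w_j\le97\cdot2^jH/n$, and $k_j\le2n/2^j$. Thus $k_jw_j\le194H$. We can scan the strip or fetch the active rows separately, so the stage costs at most
$$\min\{nw_j/B+1,\ k_jw_j/B+2k_j\}. \tag{3}$$
This is $O(1+H/B+\min\{2^jH/B,\ n2^{-j}\})$. The minima form two geometric series with total $O(\sqrt{nH/B})$.

**More storage.** Define the real number $j_0$ by $2^{j_0}=\Phi B/H$. Scanning all strips with $j\le j_0$ costs $O(\Phi+\log n)$. For $j>j_0$, put
$$i=\lceil j-j_0\rceil,\qquad \lambda=4^i,\qquad \kappa=\Big\lfloor\frac{L}{2\log(e\lambda)}\Big\rfloor\le B .$$
Then $k_j\le4\Phi L2^{-i}$ and $nw_j/B\le97\Phi2^i$.

Suppose that $\kappa\ge1$. Cut the strip, written row after row, into segments of $\lfloor B/\kappa\rfloor\ge B/(2\kappa)$ entries. Group consecutive segments into windows of $\lambda\kappa$ segments. Store as a block every union of at most $\kappa$ segments from one window. This takes at most $(e\lambda)^\kappa\le\sqrt M$ blocks per window. There are at most $nd$ windows over all strips. Together with the original copy, we store at most $nd(1+\sqrt M)\le M$ blocks.

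The active rows meet at most $k_j(2\kappa w_j/B+2)$ segments. We fetch these $\kappa$ at a time, with at most one incomplete read per window. The cost is at most
$$\frac{2k_jw_j}B+\frac{2k_j}\kappa+\frac{2nw_j}{\lambda B}+1=O\big(1+H/B+\Phi\,i2^{-i}\big).$$
If $\kappa=0$, then $L=O(i)$, and the second option in (3) gives the same bound. Summing over $j$ finishes the proof. ∎

**The bound used in Section 4.2.** The normalization algorithm of [1] has two stages. In each stage, a row is either read completely or sampled at no more than $d$ independent coordinates. Draw these coordinates during preprocessing. Store the two arrays of samples, and $A$ itself, in strips of widths $1,2,4,\dots$.

The algorithm now reads row prefixes of total length at most $N$. If $k_j$ rows of an array reach the strip of width $2^j$, then $\sum_jk_j2^j\le2N$. Summing (3) gives $O(\sqrt{nN/B}+N/B+\log d)$ reads. We halt if the sample budget $N$ is exceeded, which happens only on the failure event of [1, Proposition 1].

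### B.2 Lower bound for layouts

Both parts of Theorem 2 use the parameters
$$c_1=\frac1{2176},\qquad k=\lfloor c_1\Phi L\rfloor,\qquad m=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad \eta=\frac1{8\sqrt t}.$$
Assumption 1 gives $t\ge H/n\ge2$ and $\Phi L\le n$. Taking $C_0$ large makes $k$ larger than any desired constant, and
$$k\ge c_1\Phi L/2,\qquad kt\le c_1H,\qquad n/4\le km\le n/2. \tag{4}$$
Throughout, $J=(J_1,\dots,J_k)$ is uniform on $[m]^k$. We suppose that $T\le c\Phi$ and obtain a contradiction for small $c$.

*Proof of Theorem 2, part 1.* Let $x$ be the all-ones vector. Label $km$ rows by pairs $(g,j)\in[k]\times[m]$, and call the rows $(g,J_g)$ *selected*. All entries of unselected rows are $-1$.

Under the distribution $\nu_0$, the entries of selected rows are independent uniform signs. Under $\nu_g$, the entries of row $(g,J_g)$ instead have mean $\eta$.

Since $d\ge C_0t\log n$, with probability at least $19/20$ under $\nu_g$ all selected logits are within $\eta/4$ of their expectations. Row $(g,J_g)$ is then best. Its gap is at least $\eta/2$ to the other selected rows and at least $1$ to the rest. The sum of inverse squared gaps is at most $256kt+n\le H$.

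Let $\hat g\in[k]$ be the group of the returned row, defined arbitrarily if that row has no label. We can fix the seed so that
$$\frac1k\sum_g\nu_g(\hat g=g)\ge\frac23\cdot\frac{19}{20}>0.6. \tag{5}$$

For a block containing $n_{g,j}$ entries of row $(g,j)$, define $\omega=\sum_g\min\{1,n_{g,J_g}/t\}$. This is a sum of independent variables in $[0,1]$, with mean at most $B/(mt)$. Hence $\mathbb Ee^\omega\le e^{2B/(mt)}$, and taking the maximum over the $M$ blocks gives
$$\mathbb E\max\omega\le L+2B/(mt).$$
Let $N_g$ be the number of distinct entries of row $(g,J_g)$ in the blocks read. At most $T\max\omega$ groups have $N_g>t$. By (4),
$$\frac1k\sum_g\nu_0(N_g>t)\le\frac{TL}k+\frac{2TB}{kmt}\le\frac{2c}{c_1}+8c .$$

Generate the entries of row $(g,J_g)$ in the order in which they are first read. The event $\{\hat g\ne g,\ N_g\le t\}$ is determined by $J$, the other rows, and the first $\lfloor t\rfloor$ of these values. The laws of these values under $\nu_g$ and $\nu_0$ have relative entropy at most $t\eta^2=1/64$. By Pinsker's inequality,
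$$\nu_g(\hat g\ne g)\ge\nu_0(\hat g\ne g)-\nu_0(N_g>t)-0.1 .$$
The left side of (5) is therefore at most $1/k+0.1+2c/c_1+8c$, a contradiction. ∎

### B.3 Lower bound for arbitrary schemes

For $y,b\in\{\pm1\}^D$, let
$$\Lambda_\eta(y,b)=\prod_\ell(1+\eta y_\ell b_\ell),\qquad \bar\Lambda=(\Lambda_\eta+\Lambda_{-\eta})/2 .$$
Thus $\bar\Lambda$ is the density of a pair whose correlation is $\eta$ times a random sign.

**Lemma 3.** *For $|\eta|\le1/8$ and any distributions $P,Q$ on $\{\pm1\}^D$,*
$$\mathbb E_{P\otimes Q}\bar\Lambda\ge\exp\big(-C\eta^2(\mathrm{KL}(P)+\mathrm{KL}(Q))\big).$$

*Proof.* Let $u_\ell=\mathbb E_P[y_\ell\mid y_{<\ell}]$ and $v_\ell=\mathbb E_Q[b_\ell\mid b_{<\ell}]$. Pinsker's inequality and the chain rule give
$$\mathcal E:=\sum_\ell\big(\mathbb Eu_\ell^2+\mathbb Ev_\ell^2\big)\le2\,\mathrm{KL}(P)+2\,\mathrm{KL}(Q).$$

Define a coupling $\pi$ one coordinate at a time. Given the past, $(y_\ell,b_\ell)$ has probability
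$$\tfrac14(1+u_\ell y_\ell)(1+v_\ell b_\ell)\big(1+\eta(y_\ell-u_\ell)(b_\ell-v_\ell)\big).$$
The conditional means are $u_\ell$ and $v_\ell$, so $\pi$ has marginals $P$ and $Q$. The conditional covariance is $\eta(1-u_\ell^2)(1-v_\ell^2)$.

The relative entropy of $\pi$ from $P\otimes Q$ is $\sum_\ell\mathbb E_\pi I(u_\ell,v_\ell)$, where
$$I(u,v)=\sum_{y,b=\pm1}\tfrac14(1+uy)(1+vb)\,\psi\big(\eta(y-u)(b-v)\big),\qquad\psi(z)=(1+z)\log(1+z)-z .$$
On $[-4,4]$, the function $z\mapsto\psi(\eta z)$ and its first two derivatives are $O(\eta^2)$. So the second derivatives of $I$ on $[-1,1]^2$ are $O(\eta^2)$. Since $I(-u,-v)=I(u,v)$, its gradient vanishes at the origin. With $\theta=\operatorname{artanh}\eta$, Taylor's theorem gives
$$I(u,v)\le\tfrac12\log(1-\eta^2)+\theta\eta+C\eta^2(u^2+v^2).$$
For signs $y,b$ we also have $\log(1+\eta yb)=\frac12\log(1-\eta^2)+\theta yb$. Since $|\theta|\le2|\eta|$, Jensen's inequality yields
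$$\log\mathbb E_{P\otimes Q}\Lambda_\eta\ge\mathbb E_\pi\log\Lambda_\eta-\sum_\ell\mathbb E_\pi I(u_\ell,v_\ell)\ge\theta\sum_\ell\mathbb E_\pi[u_\ell v_\ell]-C\eta^2\mathcal E. \tag{6}$$

It remains to control the cross term. Any functions $F(y)$ and $G(b)$ have martingale expansions
$$F-\mathbb EF=\sum_\ell F_\ell(y_{<\ell})(y_\ell-u_\ell),\qquad G-\mathbb EG=\sum_\ell G_\ell(b_{<\ell})(b_\ell-v_\ell).$$
Under $\pi$, the summands are martingale differences for the joint past. By Cauchy–Schwarz,
$$|\mathrm{Cov}_\pi(F,G)|=\Big|\eta\sum_\ell\mathbb E_\pi\big[F_\ell G_\ell(1-u_\ell^2)(1-v_\ell^2)\big]\Big|\le|\eta|\sqrt{\mathrm{Var}F\,\mathrm{Var}G}.$$
Apply this with $F=u_\ell$ and $G=v_\ell$ for each $\ell$. Then (6) becomes
$$\log\mathbb E_{P\otimes Q}\Lambda_\eta\ge\theta\langle\mathbb E_Py,\mathbb E_Qb\rangle-C\eta^2\mathcal E .$$
Replacing $\eta$ by $-\eta$ reverses the sign of the first term. The AM–GM inequality completes the proof. ∎

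*Proof of Theorem 2, part 2.* The additional hypothesis is $n\le t$. Let $D=d/2\ge256n$, and take $K$ from Lemma 1.

**The instances.** For vectors $b_{g,j}\in\{\pm1\}^D$, let $A'$ have the $2km$ rows $\pm b_{g,j}$, with all remaining rows equal to the all-ones vector. Set $A=[K\mid A']$.

Let $S$ be the set of the $2k$ rows $\pm b_{g,J_g}$, and let $\lambda=1/(4\sqrt{2k})$. Choose $z_J\in[-1,1]^D$ with $Kz_J/D=\lambda\mathbf 1_S$. The query is $x=(z_J,y)$ with $y\in\{\pm1\}^D$. Thus
$$\mu_i=\tfrac12\big(\lambda\mathbf 1\{i\in S\}+\langle A_i',y\rangle/D\big).$$
The query depends only on $q=(J,y)$, and the matrix only on $b=(b_{g,j})$.

Let $\nu_0$ be uniform on $(q,b)$. Let $\nu_g$ have density $\bar\Lambda(y,b_{g,J_g})$ with respect to $\nu_0$. Under $\nu_g$, condition on $J$ and the sign of the correlation. Each $\langle A'_i,y\rangle/D$ is then an average of $D$ independent signs. Its mean is $\eta$ for one of the rows $\pm b_{g,J_g}$, is $-\eta$ for the other, and is zero for all remaining rows.

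With probability at least $19/20$, all these averages are within $\eta/4$ of their means. The best row is then in group $g$. Its gaps are at least $\eta/4$ inside $S$ and at least $\lambda/2$ outside $S$. The sum of inverse squared gaps is at most
$$2048kt+128kn\le2176kt\le H .$$
So we can again fix the seed so that (5) holds.

**One rectangle.** Use $\hat g$ as the label in Lemma 2, and fix a rectangle $R=X\times Y$. Under the uniform distribution on $X$, let $w_g$ be the law of $J_g$, and let $P_{gj}$ be the law of $y$ given $J_g=j$. Under the uniform distribution on $Y$, let $Q_{gj}$ be the law of $b_{g,j}$. The chain rule and subadditivity of entropy give
$$\sum_g\mathrm{KL}(w_g)\le a,\qquad\sum_jw_g(j)\mathrm{KL}(P_{gj})\le a\ \text{ for each }g,\qquad\sum_{g,j}\mathrm{KL}(Q_{gj})\le a'.$$
On $R$, the variables $q$ and $b$ are independent under $\nu_0$. By Lemma 3,
$$\frac{\nu_g(R)}{\nu_0(R)}=\sum_jw_g(j)\,\mathbb E_{P_{gj}\otimes Q_{gj}}\bar\Lambda\ge1-\ell_g,$$
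where
$$\ell_g=C\eta^2a+\sum_jw_g(j)\min\{1,C\eta^2\mathrm{KL}(Q_{gj})\}\ge0 .$$
Each minimum lies in $[0,1]$. By Pinsker's inequality, replacing $w_g$ with the uniform distribution changes the last sum by at most $\sqrt{\mathrm{KL}(w_g)/2}$. Therefore
$$\frac1k\sum_g\ell_g\le C\eta^2a+\sqrt{\frac a{2k}}+\frac{C\eta^2a'}{km}.$$

**Summing over rectangles.** The label is constant on each rectangle, so the average error probability satisfies
$$\frac1k\sum_R\sum_{g\ne\hat g(R)}\nu_g(R)\ge1-\frac1k-\mathbb E_{\nu_0}\Big[\frac1k\sum_g\ell_g\Big].$$
Put $\bar a=TL+\log k$. By Lemma 2 and Jensen's inequality, the left side of (5) is at most
$$\frac1k+C\eta^2\bar a+\sqrt{\frac{\bar a}{2k}}+\frac{C\eta^2TB}{km}.$$
Here $\eta^2\le1/k$, because $k\le n\le t$. By (4), $\bar a/k\le2c/c_1+(\log k)/k$ and $\eta^2TB/(km)\le c/16$. For small $c$ and large $C_0$, this contradicts (5). ∎

### B.4 Lower bound for the partition function

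Let $J\in[m]^k$, $y\in\{\pm1\}^D$ and $b\in\{\pm1\}^{kmD}$ be independent and uniform. Let $e_J\in\{0,1\}^{km}$ indicate the pairs $(g,J_g)$. Define
$$u=e_J\otimes y,\qquad W=\frac{\langle u,b\rangle}{\sqrt{kD}}=\frac1{\sqrt{kD}}\sum_g\langle b_{g,J_g},y\rangle .$$

**Lemma 4.** *There is a constant $c_2>0$ with the following property. Suppose that $m\ge2$, $D\ge k$, $1+TL\le c_2k$ and $1+TB\le c_2kmD$. Then every deterministic scheme that stores $b$ and receives $(J,y)$ produces an estimate with $\mathbb E(\widehat W-W)^2\ge1/128$.*

*Proof.* Apply Lemma 2 with $r=1$. With probability at least $1/2$, the rectangle $X\times Y$ has $a\le4TL$ and $a'\le4TB$. Fix such a rectangle and write $N=kmD$.

Let $\bar b$ and $\Sigma$ be the mean and covariance of $b$ on $Y$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1/4$, and let $p=\dim V^\perp$. We write $\Pi_V$ for the orthogonal projection onto $V$.

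First we show that $p$ is small. The function $\|\Pi_{V^\perp}(b-\bar b)\|_2$ is convex and $1$-Lipschitz. Its second moment is at least $p$ on the whole cube and at most $p/4$ on $Y$. By (2), $\sqrt p/2\le C\sqrt{1+a'}$. For small $c_2$, this gives $p\le N/4$.

Next consider $f(J,y)=\|\Pi_Vu\|_2$. The covariance of $e_J$ is $1/m$ times a projection of rank $k(m-1)$. Hence $\mathbb Euu^\top\succeq\Pi/m$ for a projection $\Pi$ of rank $k(m-1)D\ge N/2$. It follows that
$$\mathbb Ef^2\ge\frac{\operatorname{tr}(\Pi_V\Pi)}m\ge\frac{N/2-p}m\ge\frac{kD}4 .$$
For fixed $J$, the function $f$ is convex and $\sqrt k$-Lipschitz in $y$. Its average over $y$ is convex and $\sqrt D$-Lipschitz in $e_J$, which consists of $k$ independent unit vectors. Applying (1) twice shows that $f$ satisfies (1) with $\rho^2=k+D\le2D$. By (2), for small $c_2$,
$$\mathbb E[f\mid X]\ge\sqrt{kD}/2-C\sqrt{D(1+a)}\ge\sqrt{kD}/4 .$$

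For a fixed query in $X$, the estimate is constant over $Y$. Its mean squared error on the rectangle is therefore at least
$$\frac{\mathbb E[u^\top\Sigma u\mid X]}{kD}\ge\frac{\mathbb E[f^2\mid X]}{4kD}\ge\frac1{64}.$$
Averaging over rectangles proves the lemma. ∎

*Proof of Theorem 3.* We choose a small constant $\zeta\le1/8$ first, then $c$ and $C_0$. Below, $C$ does not depend on $\zeta$. Set
$$k=\lfloor\zeta^4\Psi L\rfloor,\quad m=\lfloor n/k\rfloor,\quad D=\Big\lfloor\frac{\zeta^2\beta^2}{16\varepsilon^2k}\Big\rfloor,\quad s=\frac\beta{4\sqrt D},\quad\Gamma=\frac\beta{8\sqrt k}.$$
The hypotheses give $\varepsilon\sqrt k\le\zeta^2$ and $k\le\zeta^4\beta^2/\log^2(n/\varepsilon)$. Consequently,
$$m\ge2,\qquad D\ge k,\qquad s\le2\zeta,\qquad\frac{\varepsilon\sqrt k}s\le\zeta,\qquad ne^{-\Gamma}\le\varepsilon. \tag{7}$$
Moreover, $km\ge n/2$ and $D=\Theta_\zeta(\Psi B/n)$. For large $C_0$ we have $d/2\ge\max\{D,256n\}$.

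**The instances.** Let $S=\{(g,J_g):g\in[k]\}$. Use the first $d/2$ columns as in Lemma 1, with $v=\mathbf 1_S/(4\sqrt k)$.

In the other columns, row $(g,j)$ holds $q=\lfloor d/(2D)\rfloor$ copies of $b_{g,j}$. Each of the remaining rows uses the all-ones vector in place of $b_{g,j}$. The query holds $q$ copies of $y$, scaled by $d/(4qD)\le1$, and is zero on any leftover columns. Then
$$\beta\mu_i=\Gamma\,\mathbf 1\{i\in S\}+\xi_i,\qquad \xi_i=\frac s{\sqrt D}\langle b_i,y\rangle,\qquad W=\frac1{s\sqrt k}\sum_{i\in S}\xi_i .$$

**Recovering $W$.** Given $J$, each $\xi_i$ is $s/\sqrt D$ times a sum of $D$ uniform signs, and those with $i\in S$ are independent. Since $s\le1$, the known constant $\alpha=\mathbb Ee^{\xi_i}$ is at most $2$. Also,
$$\mathrm{Var}(e^{\xi_i}-\xi_i)\le\mathbb E\big[\xi_i^4e^{2|\xi_i|}\big]\le Cs^4 .$$
Define $F(Z)=(e^{-\Gamma}Z-k\alpha)/(s\sqrt k)$. By (7),
$$\mathbb E|F(Z_\beta)-W|\le Cs+\frac{2ne^{-\Gamma}}{s\sqrt k}\le C\zeta .$$
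A relative error $\varepsilon$ in $Z_\beta$ changes $F$ by at most $\varepsilon e^{-\Gamma}Z_\beta/(s\sqrt k)$. This quantity has mean at most $\varepsilon(2k+2)/(s\sqrt k)\le4\zeta$.

Suppose that a scheme as in the theorem has $T\le c\Psi$. Take the median $\widehat Z$ of $r=O(\log(1/\zeta))$ independent copies, so that the failure probability is at most $\sqrt\zeta$. The combined scheme makes $rT$ reads from $rM$ blocks. By Markov's inequality, $|F(\widehat Z)-W|\le\sqrt\zeta$ except with probability $C\sqrt\zeta$.

Let $\widehat W$ be $F(\widehat Z)$ clipped to $[-h,h]$, where $h=\zeta^{-1/8}$. Since $\mathbb EW^4\le3$,
$$\mathbb E(\widehat W-W)^2\le2\zeta+Ch^2\sqrt\zeta+6h^{-2}\le C\zeta^{1/4}.$$
Choose $\zeta$ to make this smaller than $1/128$, and fix a seed that achieves it.

We have $k=\Omega_\zeta(\Psi L)$ and $kmD=\Omega_\zeta(\Psi B)$. For small $c$ and large $C_0$, it follows that
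$$1+rT\log(rM)\le c_2k,\qquad 1+rTB\le c_2kmD .$$
The combined scheme thus contradicts Lemma 4. ∎
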